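# The Price of Extrapolation in Planning with Core States and Weak Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Shariff and Szepesvári showed that planning in a large discounted Markov decision process is tractable when its optimal value function is linear in given features, provided that all feature vectors lie in the convex hull of those of a few "core" states. We determine how far convexity can be relaxed. Suppose that every feature vector is an affine combination of the core features, with coefficients of $\ell_1$-norm at most $C$. For discount factor $\gamma$, we prove that the exponent of the number of actions in the query complexity is the least $L$ with $\gamma^L C<1$, unless $C$ is a positive integer power of $1/\gamma$. Polynomially many queries therefore suffice if and only if $C=1+O(1-\gamma)$. The lower bound has zero approximation error and, for fixed $\gamma$ and $C$, polylogarithmically many core states.

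## 1 Introduction

An online planner for a Markov decision process (MDP) receives a state, queries a simulator, and returns an action. Without further information, it needs a number of queries exponential in the effective horizon $H=1/(1-\gamma)$ [5]. One may hope to do better with *weak* features, whose span is only required to contain the optimal value function. In general this hope fails [12, 13].

Shariff and Szepesvári [9] identified a geometric condition under which weak features do suffice. Their planner is given $m$ *core states*, and the feature vector of every state must be a convex combination of the core feature vectors. It then needs only $\mathrm{poly}(m,A,H,1/\varepsilon)$ queries to act $\varepsilon$-optimally, where $A$ is the number of actions.

Exact convexity is demanding, because it forces every extreme feature vector into the core set. We ask how much of it is needed, a question also raised in the public meta-review of [9]. We allow the combinations to have negative coefficients, and measure the violation by their largest $\ell_1$-norm $C\ge1$. The case $C=1$ is that of [9]. At the other end, every $d$-dimensional feature map has a core set with $m\le d$ and $C\le d$, namely a basis of maximal volume.

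The quantity $C$ is known to govern the stability of particular algorithms [10, 14, 17]. It is less clear that it should constrain all planners. A planner that meets a state outside the hull can query that state too, and can keep enlarging its core set adaptively.

**Our Contributions.** We show that such strategies cannot improve on exhaustive lookahead.

- If $\gamma^kC>1$, every planner needs $\Omega(A^{k+1})$ queries, on instances with only $\mathrm{polylog}(A)$ core states (Theorem 2). With fewer queries, its loss is comparable to that of a planner that ignores the features.
- If $\gamma^LC<1$, a depth-$L$ lookahead from the core states attains any fixed accuracy with $\tilde O(mA^L)$ queries (Theorem 3).
- Consequently, the polynomial guarantee of [9] extends to $C=1+O(1/H)$ and no further. At $C=1.01$, planning can require $H^{\Omega(H)}$ queries (Corollary 4).

The lower bound is the main result. The upper bound combines known ideas and establishes that the lower bound is sharp.

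**Paper Organization.** Section 2 states the problem. Sections 3 and 4 present the hard instances and the matching planner. Section 5 compares them with earlier work, and Section 6 lists what remains open. The proofs of the two theorems are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, and $\mathbb F_p$ for the field of prime order $p$. The restriction of a string $w$ to an index set $I$ is $w_I$. The notation $\tilde O$ hides polylogarithmic factors.

### 1.1 Background

An MDP has a finite state set $\mathcal S$, $A$ actions, expected rewards $r_{sa}\in[-1,1]$, next-state distributions $P_{sa}$, and a discount factor $\gamma\in(0,1)$. For $v:\mathcal S\to\mathbb R$, we call $r_{sa}+\gamma P_{sa}v$ the *backup* of $v$ at $(s,a)$. The Bellman operator $T$ maximizes the backup over actions. Its unique fixed point is the optimal value function $v^*$, whose backups are the optimal action values $q^*(s,a)$. The expected discounted return of a policy $\pi$ is $v_\pi$.

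**Proposition 1** ([4]; [9, Proposition 1]). *Every stationary policy $\pi$ satisfies*
$$\max_s\,[v^*(s)-v_\pi(s)]\le H\max_s\mathbb E_{a\sim\pi(s)}[v^*(s)-q^*(s,a)].$$

## 2 Problem Definition

A planner is called at each state along a trajectory and chooses the action taken there. This defines a policy $\pi$, whose *value loss* is $\max_s[v^*(s)-v_\pi(s)]$. The planner has *budget* $Q$ if it makes at most $Q$ simulator queries per call. Let $\Phi$ be the matrix whose rows are the feature vectors $\varphi_s\in\mathbb R^d$, and let
$$\varepsilon_{\rm approx}=\min_\theta\|v^*-\Phi\theta\|_\infty .$$
A problem is *realizable* if $\varepsilon_{\rm approx}=0$.

**Assumptions.**

1. *Features.* The planner can evaluate $\varphi_s$, and the constant function is in the column span of $\Phi$.
2. *Core states with extrapolation constant $C$.* The planner is given $m$ states, with feature matrix $\Phi_*$, such that $\Phi=Z\Phi_*$ for a matrix $Z$ whose rows have $\ell_1$-norm at most $C$.
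3. *Simulator.* A query $(s,a)$ returns a fresh next state drawn from $P_{sa}$ and a reward in $[-1,1]$ with mean $r_{sa}$.

By Assumption 1, each row of $Z$ sums to one. Thus $C=1$ forces $Z\ge0$, and we recover the assumptions of [9]. A problem that satisfies Assumption 2 also satisfies it with any larger constant.

## 3 CoreTrap — Hard Instances with a Nearly Convex Core Set

**Theorem 2 (CoreTrap).** *Let $\gamma\in(0,1)$, let $\xi\in(0,1]$, let $k\ge1$ be an integer, and put $C=(1+\xi)\gamma^{-k}$. Suppose that $B:=\lfloor A/2\rfloor\ge 8k^3C^6$. There is a family of realizable problems with $A$ actions that satisfy Assumptions 1–3 and share their states, features and core set, with*
$$d=m\le\left(32HC^6k^2\xi^{-1}\log_2^2A\right)^{3\log_2(2k)} .$$
*Any planner whose budget satisfies*
$$Q+1\le\frac{B^{k+1}}{4(k+H)}$$
*has value loss at least $\gamma^{k+1}H/2$ on some member of the family. This holds even if the planner knows the family, may query any state, and keeps its memory between calls.*

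The core features in this family are the standard basis vectors, and every feature vector is within $\ell_1$-distance $C-1$ of their convex hull. The theorem therefore also covers additive violations of convexity.

The loss is close to what is achievable without features. To see this, let $V_j=T^j(-H\mathbf 1)$, which increases with $j$. A policy that is greedy for $V_{k-1}$ has value at least $V_k\ge v^*-2\gamma^kH$. For fixed $\gamma$ and $k$, sparse sampling [5] attains this guarantee up to any fixed error with $\tilde O(A^k)$ queries. Until the budget reaches order $A^{k+1}$, features and core states improve on it by at most a factor of $4/\gamma$.

The construction starts from a search tree. The agent must guess a secret string $w\in[B]^k$ one symbol at a time, and then guess one more secret symbol. Along the correct path, the value grows by a factor of about $1/\gamma$ per step. Extrapolating by a little more than $\gamma^{-k}$ accommodates this growth. Three obstacles remain.

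*The tree has too many nodes.* Its values involve exponentially many indicators of the form "this prefix of $w$ is correct". We replace each by the fraction of hash functions on which the guess agrees with $w$. These fractions are averages of a small number of basic functions.

*Hash collisions must not cause approximation error.* After a wrong guess, the fraction is small, but it still depends on $w$. We make it determine the exact optimal value by offering *retreat* actions, each of which discards some of the hash functions. Some retreat action keeps all the collisions. Repeated retreats shrink the secret-dependent part of the value until a random jump to the core states can pay for it.

*The core states must not reveal the secret.* Their values encode hashes of $w$, so each core state needs a search tree of its own. That tree involves new hash conditions, which need new core states. We construct a small family of conditions that is closed under this process (Lemma 5).

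## 4 CoreLook — A Matching Lookahead Planner

The linear program CoreLP of [9] can be infeasible for every $C>1$. Take one action, zero rewards, and two absorbing core states with features $e_1,e_2$. Let the planning state lead to a state with features $\varphi'=\frac{1+C}2e_1+\frac{1-C}2e_2$. The constraint of CoreLP becomes $\gamma\varphi'=(1-\gamma)\lambda$ with $\lambda\in\mathbb R^2_+$, which has no solution. We use value iteration with lookahead instead.

> **Algorithm 1 (CoreLook).** Input: a state $s_0$. Parameters: $L,N,K$.
>
> 1. From $s_0$ and from each core state, sample a tree of depth $L$. Each internal node has $N$ independently sampled children per action.
> 2. For each leaf state $s$, compute a solution $z_s$ of $\Phi_*^{\mathsf T}z_s=\varphi_s$ with minimal $\ell_1$-norm.
> 3. For $u\in\mathbb R^m$, define $\hat v_u=z_s^{\mathsf T}u$ at the leaves. At an internal node $x$, let $\hat q_u(x,a)$ be the average of (sampled reward $+\,\gamma\hat v_u$) over its children for action $a$, and let $\hat v_u(x)=\max_a\hat q_u(x,a)$.
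> 4. Start from $u=0$. Repeat $K$ times: replace $u$ by the values of $\hat v_u$ at the core roots.
> 5. Return a maximizer of $\hat q_u(s_0,\cdot)$.

**Theorem 3 (CoreLook).** *Suppose that Assumptions 1–3 hold, $\rho:=\gamma^LC<1$, and $\varepsilon\in(0,1]$. Take $K=\lceil\ln(6H^2/\varepsilon)/(1-\rho)\rceil$ and a suitable*
$$N=O\!\left(\frac{L^3H^4}{\varepsilon^2(1-\rho)^2}\log\frac{2mALH}{\varepsilon(1-\rho)}\right).$$
*Then Algorithm 1 has budget at most $(m+1)L(AN)^L$ and value loss at most*
$$\frac{4\rho H}{1-\rho}\,\varepsilon_{\rm approx}+\varepsilon .$$

To compare the two theorems, define the *action exponent* $\alpha(\gamma,C)$. It is the infimum of all $\alpha$ such that, for every $\varepsilon>0$, some planner with budget $A^\alpha\,\mathrm{poly}(m,d)$ has loss at most $\varepsilon$ on all realizable problems. The polynomial may depend on $\gamma$, $C$ and $\varepsilon$.

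**Corollary 4.** *Let $\kappa=\ln C/\ln(1/\gamma)$.*

*(a) If $\kappa$ is not a positive integer, then $\alpha(\gamma,C)=\lfloor\kappa\rfloor+1$. Otherwise $\kappa\le\alpha(\gamma,C)\le\kappa+1$.*

*(b) Let a constant $C(H)\ge1$ be given for each $H\ge2$. Loss $\varepsilon$ can be guaranteed on all realizable problems with budget $\mathrm{poly}(m,d,A,H,1/\varepsilon)$ if and only if $\sup_H H\,(C(H)-1)<\infty$.*

*(c) Fix $C>1$. For large $H$, there are realizable problems with $A=O(H^3)$ and $d=m=H^{O(\log H)}$ on which loss below $H/(4\sqrt C)$ requires budget $H^{\Omega(H)}$.*

*Proof.* (a) Theorem 3 with $L=\lfloor\kappa\rfloor+1$ gives the upper bound. A single state with one rewarding action shows that $\alpha\ge1$. For an integer $1\le k<\kappa$, apply Theorem 2 with $\xi=\min\{1,\gamma^kC-1\}$ and let $A\to\infty$. Since $m=d=\mathrm{polylog}(A)$, we get $\alpha\ge k+1$.

(b) We have $1/H\le\ln(1/\gamma)\le2/H$, so the supremum is finite exactly when $\kappa$ is bounded. If $\kappa\le c$, use $L=\lceil c\rceil+1$, for which $\rho\le\gamma$. If $\kappa$ is unbounded, (a) excludes every polynomial.

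(c) Apply Theorem 2 with $k=\lfloor\frac14H\ln C\rfloor$ and $\xi=\min\{1,\sqrt C-1\}$, noting that $\gamma^{-k}\le\sqrt C$. ∎

## 5 Related Work

**Core States and Extrapolation.** Value iteration is stable under interpolation [3]. Tsitsiklis and Van Roy [10] prove convergence with representative states under a condition that amounts to $\gamma C<1$. By Corollary 4(a), this is also the threshold for any planner to have a budget nearly linear in $A$.

Zanette et al. [17] study anchor points for $q^*$ with a finite horizon. Their error bound grows as $C^H$, which is harmless when $C=1+O(1/H)$. Winnicki et al. [14] show that approximate policy iteration is stable once its combined lookahead and rollout depth exceeds $\ln\delta/\ln(1/\gamma)$, where $\delta$ is the norm of the fitting operator. Their algorithm can diverge at smaller depths. Theorem 3 applies the same contraction principle, together with sparse sampling [5].

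These works analyze specific algorithms. We know of no earlier lower bound in terms of $C$ that applies to all adaptive planners.

Core sets have also been used with linear transition models [15] and under Bellman closedness [6]. Neu and Okolo [6] allow an approximate convex hull, at an additive cost in value. Both settings assume much more than realizability of $v^*$.

**Lower Bounds with Weak Features.** Hiding a reward in a search tree goes back to Kearns et al. [5]. Du et al. [2] give such a tree nearly orthogonal features, which our hash averages resemble. Their construction needs a positive approximation error.

Weisz et al. [12] obtain exact realizability of $q^*$ with exponentially many actions. Weisz, Szepesvári and György [13] prove a $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ bound with few actions, including for realizable $v^*$. Their result is for a fixed horizon, and they note that it does not immediately extend to discounting. From [12, 13] we take the idea that wrong moves should shrink the part of the value that depends on the secret. Neither paper provides a small core set with $C$ close to one.

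TensorPlan [11] has polynomial query cost for realizable $v^*$ and fixed $A$. The number of actions must therefore grow in a result like ours.

**Nonadaptive Data.** Extrapolation by a factor of $1/\gamma$ underlies lower bounds for batch reinforcement learning [1, 16]. Those bounds depend on the learner being unable to choose its queries adaptively. Theorem 2 imposes no such restriction.

## 6 Conclusions

Each factor of $1/\gamma$ by which the features extrapolate beyond the core states costs one factor of $A$ in queries. The convex hull assumption of [9] thus tolerates a violation of order $1-\gamma$, and no larger one.

We have not determined the exponent when $C$ is exactly a positive integer power of $1/\gamma$. Also, our core set is quasi-polynomial in $k$, so unlike the bound of [13], ours is not exponential in a power of $d$. A version of Lemma 5 with a family of polynomial size would remove this limitation.

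## References

[1] P. Amortila, N. Jiang, T. Xie. A variant of the Wang–Foster–Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.

[2] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[3] G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

[4] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[5] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

[6] G. Neu, N. Okolo. Efficient global planning in large MDPs via stochastic primal-dual optimization. *ALT*, 2023.

[7] I. Reed, G. Solomon. Polynomial codes over certain finite fields. *J. SIAM*, 8, 1960.

[8] R. Rivest. Learning decision lists. *Machine Learning*, 2, 1987.

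[9] R. Shariff, C. Szepesvári. Efficient planning in large MDPs with weak linear function approximation. *NeurIPS*, 2020.

[10] J. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

[11] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021.

[12] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

[13] G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.

[14] A. Winnicki, J. Lubars, M. Livesay, R. Srikant. The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation. arXiv:2109.13419, 2021.

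[15] L. Yang, M. Wang. Sample-optimal parametric Q-learning using linearly additive features. *ICML*, 2019.

[16] A. Zanette. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. *ICML*, 2021.

[17] A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Limiting extrapolation in linear approximate value iteration. *NeurIPS*, 2019.

# Appendix

## Index of Notation

| Symbol | Meaning |
|---|---|
| $\Omega=[B]^k$, $(w,b^*)$ | set of strings; the secret, an element of $\Omega\times[B]$ |
| $p$, $\Delta$, $\sigma=\Delta/p$ | number of hash seeds; bound on collisions; collision rate |
| $\mathcal F$ | family of subsets of $\Omega$ indexing the nonterminal core states |
| $G(F,y)$ | strings in $F$ that agree with the guesses $y$ |
| $F_{y,x}$ | member of $\mathcal F$ that stands in for $G(F,y)$ at seed $x$ |
| $X_w(F,y)$ | seeds $x$ with $w\in F_{y,x}$ |
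| $t_j$ | scale of the values after $j$ guesses |
| $\ell$, $n_i$, $\mu_i$ | length of a retreat; number and total weight of the seeds left after $i$ retreat steps |

## A Proofs

### A.1 A Family of Sets Closed under Refinement

Take the parameters of Theorem 2 and put $p_0=16HC^6k^2\xi^{-1}\log_2^2A$. By Bertrand's postulate there is a prime $p\in[p_0,2p_0]$. Let
$$D=\lceil\log_pB\rceil,\qquad \Delta=kD,\qquad \sigma=\Delta/p .$$
Since $1\le D\le\log_2A$, we have
$$p\ge16HC^6\Delta^2/\xi,\qquad k\sigma\le\xi/16,\qquad H\sigma\le1. \tag{1}$$

**Lemma 5.** *There is a family $\mathcal F$ of subsets of $\Omega=[B]^k$ that contains $\Omega$, is closed under complements, and satisfies $|\mathcal F|+2\le p^{3\log_2(2k)}$. Each $F\in\mathcal F$ has an ordering $i_1,\dots,i_k$ of $[k]$ with the following property. For $0\le j\le k$ and $y\in[B]^j$, let*
$$G(F,y)=\{w\in F: w_{i_1}=y_1,\dots,w_{i_j}=y_j\}.$$
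*Then there are sets $F_{y,x}\in\mathcal F$, for $x\in\mathbb F_p$, such that $X_w(F,y):=\{x:w\in F_{y,x}\}$ satisfies*
$$X_w(F,y)=\mathbb F_p\ \text{ if }w\in G(F,y),\qquad |X_w(F,y)|\le\Delta\ \text{ otherwise.}\tag{2}$$
*For $j=0$, all the sets $F_{y,x}$ equal $F$.*

*Proof.* We define $\mathcal F$ from three ingredients.

*Tests.* Assign to the symbols $b\in[B]$ distinct polynomials $g_b$ over $\mathbb F_p$ of degree less than $D$. For $I\subseteq[k]$ and a seed $x\in\mathbb F_p$, define the Reed–Solomon hash [7]
$$h_{I,x}(w)=\sum_{i\in I}x^{(i-1)D}g_{w_i}(x).$$
It depends only on $w_I$. If $w_I\ne w'_I$, then $h_{I,x}(w)-h_{I,x}(w')$ is a nonzero polynomial in $x$ of degree less than $\Delta$. The two hashes therefore agree for at most $\Delta$ seeds. A *test on $I$* is the indicator of a condition $h_{I,x}(w)=z$, where $x,z\in\mathbb F_p$.

*Chains.* A *chain* is a sequence of nonempty integer intervals $[k]=U_1\supset\dots\supset U_n$ in which each $U_{i+1}$ is a prefix or suffix of $U_i$ with $|U_{i+1}|\le|U_i|/2$. Its *blocks* are the intervals $I_i=U_i\setminus U_{i+1}$, where $U_{n+1}=\emptyset$. Every chain has length $n\le\nu:=\lfloor\log_2(2k)\rfloor\le k$.

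*Decision lists* [8]. These are Boolean functions of the form "if literal 1 then output 1, else if literal 2 then output 2, …, else a default output", with literals on distinct variables. Constants are included. The class is closed under negation and under fixing a variable. It is also closed under conjunction with a new variable $c$, by prepending "if not $c$ then 0".

Let $\mathcal F$ consist of all sets
$$F=\{w:f(c_1(w),\dots,c_n(w))=1\},$$
where $f$ is a decision list and $c_1,\dots,c_n$ are tests on the respective blocks of a chain. This family contains $\Omega$ and is closed under complements.

*Size.* For each $n$ there are at most $k^{n-1}$ chains, $p^{2n}$ choices of tests, and $2(4n+1)^n\le2(5k)^n$ decision lists. Summing over $n\le\nu\le k$ gives $|\mathcal F|\le2(5k^2p^2)^\nu$. Since $p\ge16k^2$, this is at most $\frac58p^{3\nu}\le p^{3\nu}-2$.

*Ordering.* Fix one representation of $F$. List $I_n$ from left to right. Then list $I_{n-1},\dots,I_1$ in turn, going through each $I_i$ from the end adjacent to $U_{i+1}$.

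The case $j=0$ of (2) is immediate. For $j\ge1$, let $R=\{i_1,\dots,i_j\}$, and let $r$ be the index with $U_{r+1}\subsetneq R\subseteq U_r$. By the choice of ordering, $R$ is a prefix or suffix of $U_r$. Hence $I'=U_r\setminus R$ is an interval, possibly empty, contained in $I_r$.

If $I'$ is empty, then $I_1,\dots,I_{r-1},R$ are the blocks of the chain $U_1,\dots,U_r$. Otherwise, append the shorter of $R$ and $I'$ to that chain, breaking ties arbitrarily. The result is again a chain, and its blocks are $I_1,\dots,I_{r-1}$ together with $I'$ and $R$.

*Refinement.* Regard $y$ as an assignment to $R$. On the set $\{w_R=y\}$, the tests $c_{r+1},\dots,c_n$ are constant. Because the hash is a sum over coordinates, $c_r$ agrees on this set with a test on $I'$, or with a constant if $I'$ is empty. Therefore
$$G(F,y)=E\cap\{w_R=y\},$$
where $E$ is defined by a decision list of tests on $I_1,\dots,I_{r-1}$ and, if it is nonempty, $I'$. Set
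$$F_{y,x}=E\cap\{w:h_{R,x}(w)=h_{R,x}(y)\}.$$
This adds one test on the block $R$ by conjunction, so $F_{y,x}\in\mathcal F$.

If $w\in G(F,y)$, then $w$ lies in every $F_{y,x}$. If $w\notin E$, it lies in none. If $w_R\ne y$, it lies in at most $\Delta$ of them. This proves (2). ∎

### A.2 Discarding Seeds while Keeping the Collisions

Let $\ell\ge2$ be the least integer with $\gamma^{\ell-1}\le1/(2C)$. For $0\le i\le\ell$, put
$$n_i=\lfloor p\gamma^{2i}\rfloor,\qquad \mu_i=\frac{n_i}{p\gamma^i}\le\gamma^i .$$
In particular, $n_0=p$ and $\mu_0=1$. Minimality of $\ell$ and $\gamma\ge1/C$ give $\gamma^\ell>\gamma^2/(2C)\ge1/(2C^3)$. By (1),
$$p\gamma^{2i}\ge4\Delta^2\qquad(0\le i\le\ell). \tag{3}$$

**Lemma 6.** *Let $0\le i<\ell$ and $|J|=n_i$. Given at most $B^k$ subsets of $J$, each of size at most $\Delta$, there are sets $J_1,\dots,J_B\subseteq J$ of size $n_{i+1}$ such that each given subset is contained in some $J_b$.*

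*Proof.* We use the standard random covering argument. Choose the $J_b$ independently and uniformly. A given set $X$ is contained in $J_b$ with probability
$$\prod_{u=0}^{|X|-1}\frac{n_{i+1}-u}{n_i-u}\ \ge\ \left(\frac{p\gamma^{2i+2}-\Delta}{p\gamma^{2i}}\right)^{\Delta}\ \ge\ \gamma^{2\Delta}\Bigl(1-\frac1{4\Delta}\Bigr)^\Delta\ \ge\ \frac34\gamma^{2\Delta},$$
where the second inequality uses (3). Since $\gamma^k\ge1/C$, $D\le1+\log_pB$ and $p\ge C^6$, we have
$$\gamma^{2\Delta}\ge C^{-2D}\ge C^{-2}B^{-1/3}.$$
The probability that some given set is not covered is therefore at most
$$\exp\bigl(k\ln B-\tfrac34C^{-2}B^{2/3}\bigr)\le\exp\bigl(k\ln B-\tfrac32kB^{1/3}\bigr)<1 .$$
Here we used $B^{1/3}\ge2kC^2$ and $\ln B\le(3/e)B^{1/3}$. ∎

### A.3 Proof of Theorem 2 — The Lower Bound

#### A.3.1 The MDPs

Define $t_k=\gamma H/2$, and $t_j=\gamma(1-\sigma)t_{j+1}$ for $0\le j<k$. By (1), $(1-\sigma)^k\ge1-\xi/16\ge1/(1+\xi)$. Hence
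$$t_0\ge\tfrac{15}{16}\gamma^kt_k,\qquad 1\le t_j/t_0\le C. \tag{4}$$

**States.** There are two absorbing terminal states, $\top$ and $\bot$, with rewards $+1$ and $-1$ per step. For $c\in[-H,H]$, to *stop with value $c$* means to move to $\top$ with probability $(1+c/H)/2$ and to $\bot$ otherwise.

The other states are the tuples $s=(F,y,i,J)$ with
$$F\in\mathcal F,\qquad y\in[B]^j\ \ (0\le j\le k),\qquad 0\le i\le\ell,\qquad J\subseteq\mathbb F_p,\quad |J|=n_i .$$
We call the length $j$ of $y$ the *depth* of $s$. Write $s_F=(F,(),0,\mathbb F_p)$, where $()$ is the empty string. The core states are $\top$, $\bot$ and all the $s_F$. Thus $m=|\mathcal F|+2$, which obeys the stated bound by Lemma 5.

**Actions.** The actions are $\mathrm{guess}(b)$ and $\mathrm{retreat}(b)$ for $b\in[B]$. If $A$ is odd, the remaining action duplicates $\mathrm{retreat}(1)$.

**Transitions.** We first define a reference MDP $M_\circ$. At $s=(F,y,i,J)$ of depth $j$, its rules are as follows.

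1. *Retreat, for $i<\ell$.* Fix $J_1,\dots,J_B$ by applying Lemma 6 to the sets $X_w(F,y)\cap J$ with $w\notin G(F,y)$. The action $\mathrm{retreat}(b)$ has reward $-(1-\gamma)t_j$ and leads to $(F,y,i+1,J_b)$.

2. *Guess, for $i<\ell$ and $j<k$.* The action $\mathrm{guess}(b)$ has reward $-(2\mu_i-1)\gamma\sigma t_{j+1}$. With probability $\mu_i$ it leads to $(F,yb,0,\mathbb F_p)$, where $yb$ is $y$ with $b$ appended. Otherwise it stops with value $-t_{j+1}$.

3. *Final guess, for $i<\ell$ and $j=k$.* The action $\mathrm{guess}(b)$ has reward $0$ and stops with value $-t_k/\gamma$.

4. *Jump, for $i=\ell$.* Every action has reward $0$. With probability $\beta_j=\mu_\ell t_j/(\gamma t_0)$, it draws $x$ uniformly from $J$ and leads to the core state $s_{F_{y,x}}$. Otherwise it stops with value
$$-\frac{(1-\mu_\ell)\,t_j}{\gamma(1-\beta_j)} .$$

These rules are valid. We have $\beta_j\le C\gamma^{\ell-1}\le1/2$ and $t_j\le\gamma H/2$, so all stopping values lie in $[-H,H]$. By (1), all rewards lie in $[-1,1]$.

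A *secret* is a pair $(w,b^*)\in\Omega\times[B]$. A state–action pair is *special* for this secret if it falls under rule 3, $w\in G(F,y)$, and its action is $\mathrm{guess}(b^*)$. The MDP $M_{w,b^*}$ equals $M_\circ$, except that special pairs stop with value $(2\mu_i-1)t_k/\gamma$.

These $B^{k+1}$ MDPs form the family. At depth $k$ the set $G(F,y)$ has at most one element, so *each state–action pair is special for at most one secret*.

#### A.3.2 Optimal Values

For $w\in\Omega$, define $v_w(\top)=H$, $v_w(\bot)=-H$, and
$$v_w(F,y,i,J)=t_j\left(\frac{2\,|X_w(F,y)\cap J|}{p\gamma^i}-1\right). \tag{5}$$
Define $v_\circ$ in the same way with every $X_w(F,y)$ replaced by $\emptyset$. Thus $v_\circ=-t_j$ at depth $j$.

**Lemma 7.** *The optimal value function of $M_{w,b^*}$ is $v_w$. In $M_\circ$, every backup of $v_\circ$ at a state $s$ is at most $v_\circ(s)$.*

*Proof.* Both claims are clear at the terminal states. Fix $s=(F,y,i,J)$ and write $X=X_w(F,y)$ and $G=G(F,y)$. Then $v_w(s)\ge-t_j$. If $w\in G$, then (2) gives $v_w(s)=t_j(2\mu_i-1)$. We compute the backups of $v_w$ under each rule.

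*Retreat.* The backup is
$$-(1-\gamma)t_j+\gamma t_j\left(\frac{2|X\cap J_b|}{p\gamma^{i+1}}-1\right)=t_j\left(\frac{2|X\cap J_b|}{p\gamma^i}-1\right)\le v_w(s).$$
If $w\notin G$, then some $J_b$ contains $X\cap J$, and equality holds for that $b$.

*Guess.* Let $X'=X_w(F,yb)$. Using $t_j=\gamma(1-\sigma)t_{j+1}$, the backup is
$$-(2\mu_i-1)\gamma\sigma t_{j+1}+\gamma t_{j+1}\left(\frac{2\mu_i|X'|}{p}-1\right)=t_j\left(2\mu_i\,\frac{|X'|/p-\sigma}{1-\sigma}-1\right).$$
If $w\notin G(F,yb)$, then $|X'|/p\le\sigma$, so the backup is at most $-t_j\le v_w(s)$. If $w\in G(F,yb)$, then $w\in G$ and $|X'|=p$, so the backup equals $v_w(s)$. The sets $G(F,yb)$ partition $G$, so such a $b$ exists whenever $w\in G$.

*Final guess.* The backup is $-t_k$ at a nonspecial pair, and $t_k(2\mu_i-1)=v_w(s)$ at a special pair. If $w\in G$, then $\mathrm{guess}(b^*)$ is special.

*Jump.* We have $v_w(s_{F_{y,x}})=t_0$ for $x\in X$, and $-t_0$ otherwise. Since $\gamma\beta_jt_0=\mu_\ell t_j$, the backup is
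$$\mu_\ell t_j\left(\frac{2|X\cap J|}{n_\ell}-1\right)-(1-\mu_\ell)t_j=v_w(s).$$

In every case, no backup exceeds $v_w(s)$ and some backup equals it. Hence $Tv_w=v_w$. The same calculations with $X=X'=\emptyset$ and no special pairs prove the claim about $v_\circ$. ∎

#### A.3.3 Features

Index the coordinates of $\mathbb R^m$ by $\mathcal F\cup\{\top,\bot\}$. For $F\in\mathcal F$, put
$$\psi_j(F)=\frac{1+t_j/t_0}{2}\,e_F+\frac{1-t_j/t_0}{2}\,e_{\Omega\setminus F}.$$
The coordinates of this vector sum to one. By (4), its $\ell_1$-norm is $t_j/t_0\le C$. Define $\varphi_\top=e_\top$, $\varphi_\bot=e_\bot$, and
$$\varphi_{(F,y,i,J)}=\frac{\mu_i}{n_i}\sum_{x\in J}\psi_j(F_{y,x})+(1-\mu_i)\,\psi_j(\emptyset).$$

These features do not depend on the secret. The last expression is a convex combination, so every feature vector has coordinate sum one and $\ell_1$-norm at most $C$. Also $\varphi_{s_F}=e_F$, so $\Phi_*$ is the identity. Assumptions 1 and 2 therefore hold with $Z=\Phi$.

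Given $w$, let $\theta_\top=H$ and $\theta_\bot=-H$. Let $\theta_F=t_0$ if $w\in F$, and $\theta_F=-t_0$ otherwise. Then $\psi_j(F)^{\mathsf T}\theta$ equals $t_j$ if $w\in F$, and $-t_j$ otherwise. It follows that
$$\varphi_{(F,y,i,J)}^{\mathsf T}\theta=\mu_it_j\left(\frac{2|X_w(F,y)\cap J|}{n_i}-1\right)-(1-\mu_i)t_j ,$$
which is (5). By Lemma 7, every member of the family is realizable.

#### A.3.4 Value Loss

Run the planner in $M_{w,b^*}$ from $s_\Omega$, whose optimal value is $t_0$. Let $(s_n,a_n)_{n\ge0}$ be its trajectory, and let $\tau\le\infty$ be the first time it plays a special pair. The depth rises by at most one per step, so $\tau\ge k$. After time $\tau$ the process is in a terminal state.

By Lemma 7, the backup of $v_\circ$ at a nonspecial pair $(s,a)$ is at most $v_\circ(s)$. At a special pair, it exceeds $v_\circ(s)$ by $2\mu_it_k\le2t_k$. Telescoping shows that the planner's expected return is
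$$v_\circ(s_\Omega)+\mathbb E\sum_{n\ge0}\gamma^n\bigl(r_{s_na_n}+\gamma P_{s_na_n}v_\circ-v_\circ(s_n)\bigr)\le-t_0+2t_k\,\mathbb E[\gamma^\tau]. \tag{6}$$

Now run the same planner in $M_\circ$, ending any call with an arbitrary action if it tries to exceed its budget. The runs in $M_\circ$ and $M_{w,b^*}$ can be coupled to agree until a special pair is first queried or played. Thus $\mathbb P(\tau\le n)$ is at most the probability that the run in $M_\circ$ queries or plays a pair special for $(w,b^*)$ by time $n$.

The run in $M_\circ$ does not depend on the secret. By time $n$ it involves at most $(n+1)(Q+1)$ pairs, each special for at most one secret. For a uniformly random secret, therefore,
$$\mathbb P(\tau\le n)\le\frac{(n+1)(Q+1)}{B^{k+1}} .$$
Since $(1-\gamma)\sum_{n\ge k}(n+1)\gamma^n=\gamma^k(k+H)$, we obtain
$$\mathbb E[\gamma^\tau]=(1-\gamma)\sum_{n\ge k}\gamma^n\,\mathbb P(\tau\le n)\le\gamma^k(k+H)\frac{Q+1}{B^{k+1}}\le\frac{\gamma^k}4 .$$
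Some fixed secret satisfies the same bound. For that secret, (4) and (6) show that the loss at $s_\Omega$ is at least
$$2t_0-\tfrac12\gamma^kt_k\ge\tfrac{11}8\gamma^kt_k\ge\gamma^{k+1}H/2. \qquad ∎$$

### A.4 Proof of Theorem 3 — Error Bounds for CoreLook

Set $\zeta=\varepsilon(1-\rho)/(6LH)$ and $\delta=\varepsilon/(6H^2)$. The trees use at most $(m+1)L(AN)^L$ queries. The same quantity bounds the number of pairs consisting of an internal node and an action.

Consider such a pair, with state $s$ and action $a$. Given $s$, the $N$ samples of $\hat r+\gamma v^*(s')$ are independent, lie in $[-H,H]$, and have mean $q^*(s,a)$. Let $\mathcal E$ be the event that every such sample average is within $\zeta$ of its mean. Hoeffding's inequality and a union bound give
$$\mathbb P(\mathcal E^c)\le2(m+1)L(AN)^Le^{-N\zeta^2/(2H^2)},$$
which is at most $\delta$ for an $N$ of the stated order.

Let $u^*\in\mathbb R^m$ collect the optimal values of the core states, and let $\theta$ attain $\varepsilon_{\rm approx}$. For any $u$ and any leaf state $s$,
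$$z_s^{\mathsf T}u-v^*(s)=z_s^{\mathsf T}(u-u^*)+z_s^{\mathsf T}(u^*-\Phi_*\theta)+\bigl(\varphi_s^{\mathsf T}\theta-v^*(s)\bigr).$$
The error at a leaf is therefore at most $C\|u-u^*\|_\infty+2C\varepsilon_{\rm approx}$.

On $\mathcal E$, moving up one level multiplies the error bound by $\gamma$ and adds $\zeta$. Hence, simultaneously for all $u$, the errors of $\hat v_u$ and $\hat q_u$ at the roots are at most
$$\rho\|u-u^*\|_\infty+\omega,\qquad\text{where }\omega=2\rho\,\varepsilon_{\rm approx}+L\zeta .$$
Initially $\|u-u^*\|_\infty\le H$. After $K$ iterations, the action values at $s_0$ have error at most $\omega/(1-\rho)+\rho^KH$.

On $\mathcal E$, the gap $v^*(s_0)-q^*(s_0,a)$ of the returned action is at most twice this error. Outside $\mathcal E$, it is at most $2H$. Each call uses fresh samples, so the induced policy is stationary. Proposition 1 bounds its loss by
$$\frac{4\rho H}{1-\rho}\,\varepsilon_{\rm approx}+\frac{2HL\zeta}{1-\rho}+2H^2\rho^K+2H^2\delta .$$
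Each of the last three terms is at most $\varepsilon/3$. ∎
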